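# Simplified Transformers Provably Find Fourier Shortcuts to Automata by Internalizing Chain-of-Thought

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit chain-of-thought (ICoT) trains a model on reasoning traces so that it can later answer without them. Existing training guarantees treat parity. They leave open whether a model that can represent the answer to a task can also be trained to internalize it. We prove that it can when inputs are uniform and the trace lists the states of a finite automaton or, more generally, of a randomized read-once branching program. The model has one layer of position-based softmax heads with fixed values, an attention sink, and a sum-of-products readout. It is trained by SGD with weight decay and Gaussian noise on one fixed mixture of truncated traces. A random iterate has expected squared error within $\varepsilon$ of the best predictor of Fourier $\ell_1$ norm at most $B$, a class containing every model of this form with readout norm at most $B$. The cost is polynomial in the input length, alphabet size, number of states, $B$, and $1/\varepsilon$. The intermediate states need not be representable. In contrast, we give a four-state program that reads each bit at most twice and computes a parity, on which noisy population gradient descent needs exponential resources under every prescribed deletion schedule.

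## 1 Introduction

Chain-of-thought (CoT) supervision makes some hard problems learnable, but the trained model must generate a trace before each answer. Deng et al. (2024) remove this cost by deleting the trace during training. A shallow model that succeeds at this must replace the sequential computation by a parallel *shortcut* (Liu et al., 2023). The existence of a shortcut is necessary for internalization. We ask when it is also sufficient.

The training guarantees that we know of concern parity (Huang et al., 2026; Tsilivis et al., 2026; Anonymous, 2026). Our starting point is Anonymous (2026), who multiply the outputs of softmax heads and keep unused heads on an attention sink of value one. Each deletion changes the target by one input bit, and gradient descent (GD) recruits one head for that bit. The argument requires every intermediate token to be a single parity. For a general automaton, the states can have exponentially many Fourier coefficients, and the answer may be only partly representable.

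We view a product of heads as a point in the graph of Fourier modes, where recruiting a head moves the point along an edge. We show that a noisily trained sum of such products fits every mode connected to the origin through modes visible in the trace. We then show that the trace of a read-once program supplies such a connection to every large coefficient of its answer.

Our contributions, all for uniform inputs and the model of Section 3, are as follows:

- For every randomized read-once program, noisy SGD with polynomial resources competes in expected squared error with the best shortcut of a given Fourier $\ell_1$ norm (Theorem 1). For programs of polynomial size, representability and efficient internalization are therefore equivalent (Corollary 1). Training uses no stages or stopping rule.
- We give a sufficient condition for internalizing an arbitrary distribution of traces (Theorem 2). It covers programs that reread their input in a fixed order, provided their states are representable (Theorem 3).
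- We show that Theorem 1 fails for read-twice programs, and that its dependence on the number of states cannot be made subpolynomial (Theorem 4).

## 2 Related work

**CoT internalization.** Kim & Suzuki (2025) prove that explicit CoT makes parity learnable by a one-layer transformer. Table 1 lists the subsequent results that remove the trace. We take the product link, the sink, and the idea of recruitment from Anonymous (2026). Their theorem gives a worst-case error bound for noiseless GD with as few as $k$ heads on $k$-parity, and ours does not imply it. Tsilivis et al. (2026) also study automata experimentally, and observe that a single mixture of short and long traces can replace a curriculum. Liu et al. (2023) construct shortcuts to automata and find them in experiments.

Table 1: Training guarantees for internalization.

| | Huang et al. | Tsilivis et al. | Anonymous | This work |
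|---|---|---|---|---|
| Task | parity | parity | parity | read-once programs |
| Trace | deterministic | deterministic | deterministic | may be random |
| Answer | representable | representable | representable | arbitrary |
| Layers | $\log_2 k$ | 1 | 1 | 1 |
| Data | staged | staged | staged | one mixture |
| Update | GD, rounding | GD, rounding | GD | noisy SGD, weight decay |

**Fourier structure.** Goldreich & Levin (1989) and Kushilevitz & Mansour (1993) find large Fourier coefficients one coordinate at a time, using membership queries. Our connectivity condition is a version of the staircase property of Abbe et al. (2021), who learn sparse staircase polynomials by layerwise coordinate descent. Here connectivity is derived from the program, and the rest of the spectrum is unrestricted. Expanding the Fourier coefficients of a branching program layer by layer is standard (Reingold et al., 2013).

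**Training dynamics.** Our update is stochastic gradient Langevin dynamics (Welling & Teh, 2011). We use the fact that Langevin dynamics reaches small relative Fisher information without having to mix (Balasubramanian et al., 2022). Liu et al. (2024) develop the principle that such local stationarity can suffice for inference. Our discretization follows Raginsky et al. (2017), and our lower bound uses the symmetry method of Abbe & Boix-Adserà (2022).

## 3 Preliminaries

**Notation.** Inputs $x$ are uniform on $\mathbb Z_q^d$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of this measure. Fix a primitive $q$th root of unity $\omega$. A *mode* $S\in\mathbb Z_q^d$ has character $\chi_S(x)=\omega^{S\cdot x}$, and $\hat f(S)=\mathbb E f\overline{\chi_S}$. Two modes are *adjacent* if they differ in at most one coordinate. Write
$$\|\hat f\|_1=\sum_S|\hat f(S)|,\qquad \mathcal F_B=\{f:\mathbb Z_q^d\to\mathbb R:\ \|\hat f\|_1\le B\}.$$

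### 3.1 Task settings

A *trace distribution* is a joint law of the input $x$, tokens $z_1,\dots,z_T\in[V]$, and an answer $Y\in[-1,1]$. Put
$$y(x)=\mathbb E[Y\mid x],\qquad P_{s,v}(x)=\Pr(z_s=v\mid x).$$

**Branching programs.** A program of width $V$ and length $T$ draws $z_0\in[V]$ independently of $x$. At step $s$ it reads position $b=b_s(z_{s-1})$ and draws $z_s$ from a kernel $K_s(\cdot\mid z_{s-1},x_b)$. It then draws $Y$ from a law determined by $z_T$. The program is *read-once* if no run of positive probability reads a position twice, so that $T\le d$. It is *oblivious* if $b_s$ does not depend on the state. A finite automaton has both properties. The learner does not know the reading order or the kernels.

**Random truncation.** Fix a small $\delta>0$. Before training, independently draw token codes $c(v)\sim\mathrm{Unif}[-1,1]$ and weights $\lambda_s\sim\mathrm{Unif}[0,\delta/T]$. With probability $\lambda_s$, an example has output sequence $(c(z_s),\dots,c(z_T),Y)$. With the remaining probability, at least $1-\delta$, its output is $Y$ alone. Let $\tilde Y$ be the first output. Its conditional mean is
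$$g=y+\sum_{s=1}^T\lambda_s(g_s-y),\qquad g_s=\sum_v c(v)P_{s,v}.\tag{1}$$
In particular, $|g-y|\le2\delta$.

### 3.2 Model

As in Anonymous (2026), each output position has its own parameters, so positions train independently under teacher forcing. Only the first position is used at inference, and we describe only that one.

**Softmax attention layer.** Let $Z$ be the set of fourth roots of unity. A head of *type* $(\zeta,a)\in Z\times\mathbb Z_q$ gives position $b$ the value $\zeta\omega^{ax_b}$, a vector in $\mathbb R^2\cong\mathbb C$. It gives the sink the value 1. There are $M$ groups, each with $M$ heads of every type. Head $h$ of group $i$ has trainable scores $w_{ihb}$ and a fixed sink score $\tau+1$. Its output is
$$u_{ih}(x)=\frac{e^{\beta(\tau+1)}+\sum_b e^{\beta w_{ihb}}\zeta\omega^{ax_b}}{e^{\beta(\tau+1)}+\sum_b e^{\beta w_{ihb}}}.$$

**Feedforward layer.** Each group multiplies its heads and has a trainable readout parameter $w_{i0}$:
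$$f_W(x)=\alpha\sum_{i=1}^M\tanh(\beta w_{i0})\,\phi_i(x),\qquad \phi_i=\operatorname{Re}\prod_h u_{ih}.\tag{2}$$
The vector $W\in\mathbb R^N$ collects all trainable parameters. Each head has Fourier $\ell_1$ norm at most one, and this norm is submultiplicative. Hence $\mathcal F_B$ contains every model with readout norm $\alpha M\le B$, whatever its number of heads.

**Training objective.** The population loss is $L(W)=\frac12\|f_W-g\|^2$. Up to a constant, it is the mean of the sample loss $\frac12(f_W(x)-\tilde Y)^2$.

> **Algorithm 1** Internalization from truncated traces
>
> Draw the codes, the truncation weights, and $W_0\sim\mathcal N(0,I_N)$.
>
> For $k=0,\dots,J-1$, let $\hat L_k$ be the average loss on $n$ fresh examples and set
> $$W_{k+1}=(1-\eta)W_k-\frac{\eta}{\Theta}\nabla\hat L_k(W_k)+\sqrt{2\eta}\,\xi_k,\qquad\xi_k\sim\mathcal N(0,I_N).$$
> Return $f_{\rm out}=f_{W_k}$ for a uniformly random $k\in\{0,\dots,J-1\}$.

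The *resources* of a run are $N,J,n,\beta,\tau$ together with $\alpha,\eta,\Theta$ and their reciprocals. Expectations in the theorems include all randomness of the algorithm.

## 4 Main results

### 4.1 Internalization

**Theorem 1 (Read-once internalization).** *Let $B\ge1$ and $\varepsilon\in(0,1)$. There are hyperparameters depending only on $d,q,T,V,B,\varepsilon$, with resources polynomial in $d,q,V,B,1/\varepsilon$, such that for every randomized read-once program of width $V$ and length $T$ on uniform inputs, Algorithm 1 satisfies*
$$\mathbb E\|f_{\rm out}-y\|^2\le\min_{f\in\mathcal F_B}\|f-y\|^2+\varepsilon.$$

The hyperparameters are listed in Specification 1 (Appendix A).

Parity is the case $q=V=2$, $B=1$. Any $[-1,1]$-valued function of $\ell$ secret linear forms modulo $q$ has $V=q^\ell$ and $B=q^{\ell/2}$. This includes modular counters for every modulus, and the answers may be noisy. The shortcut can also be much simpler than the trace. For example, the trace may multiply permutations in $S_5$ selected by the input bits, while the answer is the sign of the product. Then $V=120$ and $B=1$.

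**Corollary 1 (Representability equals internalizability).** *For a family of read-once programs indexed by $d\ge2$, with $q$ and $V$ polynomial in $d$, the following are equivalent.*

1. *For every $c>0$, some model (2) with polynomial readout norm has $\|f_W-y\|^2\le d^{-c}$.*
2. *For every $c>0$, Algorithm 1 with polynomial resources attains $\mathbb E\|f_{\rm out}-y\|^2\le d^{-c}$.*

*Proof.* Given the first statement with exponent $c+1$, apply Theorem 1 with $\varepsilon=d^{-c-1}$. Given the second, some output of the algorithm witnesses the first. □

### 4.2 General traces

Call $S$ *$\vartheta$-visible* if $S=0$ or $|\hat P_{s,v}(S)|\ge\vartheta$ for some $s,v$. Let $\mathcal C_\vartheta$ be the connected component of $0$ among the visible modes.

**Theorem 2 (Connected modes are internalized).** *Let $\vartheta,\varepsilon\in(0,1)$. For every trace distribution with uniform inputs, Algorithm 1 under Specification 1 uses resources polynomial in $d,q,T,1/\vartheta,1/\varepsilon$ and satisfies*
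$$\mathbb E\|f_{\rm out}-y\|^2\le\sum_{S\notin\mathcal C_\vartheta}|\hat y(S)|^2+\varepsilon.$$

**Theorem 3 (Rereading with representable states).** *Consider an oblivious randomized program that may read each position any number of times. If $P_{s,v}\in\mathcal F_B$ for all $s,v$, where $B\ge1$, then Algorithm 1 attains $\mathbb E\|f_{\rm out}-y\|^2\le\varepsilon$ with resources polynomial in $d,q,T,V,B,1/\varepsilon$.*

Theorem 3 covers parity chains that backtrack. It also covers decision trees whose nodes query arbitrary parities. Such a tree is evaluated with one sweep of the input per level, storing the current node and a running parity. Each nonzero $P_{s,v}$ is then the indicator of an affine subspace, so $B=1$.

### 4.3 Obstructions

Let $q=2$ and $d=6m$, and identify modes with subsets of $[d]$. Put $X=[2m]$ and fix $Q\subset[d]\setminus X$ with $|Q|=2m$. Both programs below maintain a bit $p$, initially zero, and answer $(-1)^p$.

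- The *masked program* adds $\sum_{j\le m}x_{2j-1}x_{2j}$ to $p$, then adds the bits in $Q$, then adds the first sum again. It uses one buffer bit, cleared after each product. It is deterministic, oblivious, and read-twice, with width 4 and answer $\chi_Q$.
- The *shuffled program* chooses $X'\subset X$ by taking one element of each pair $\{2j-1,2j\}$ uniformly at random. It adds the bits in $X'$, then $Q$, then $X\setminus X'$, each in increasing order. Its state is $(X',p)$. It is read-once, with width $2^{m+1}$ and answer $\chi_{X\cup Q}$.

**Theorem 4 (Representable answers that are not internalized).** *Run Algorithm 1 on either program with population gradients, any codes in $[-1,1]$, and any prescribed truncation probabilities, which may change at every step. If $N,J,\alpha,\beta,\eta,1/\Theta\le\Gamma$, then*
$$\mathbb E\|f_{\rm out}-y\|^2\ge1-4\Gamma^7\,2^{-m}.$$
*With minibatches and the hyperparameters (3) of Appendix A, the same bound holds up to an additive $O(1/d)$.*

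Both answers lie in $\mathcal F_1$. The masked program shows that Theorem 1 needs the read-once assumption and that Theorem 3 needs an assumption on the states. The shuffled program rules out a cost of $V^{o(1)}\mathrm{poly}(d)$. Each of its reading orders, taken alone, is an ordinary prefix-parity chain. Thus mixing individually internalizable solutions can prevent internalization.

## 5 Proof overview

### 5.1 From programs to connected modes

One step of a read-once program expresses a Fourier coefficient of a state through coefficients of the previous states at adjacent modes. The multipliers are dominated by a stochastic matrix, so small coefficients cannot be amplified. Every mode outside $\mathcal C_\vartheta$ therefore has $|\hat y(S)|\le TV\vartheta$ (Lemma 7). The random codes and truncation weights prevent cancellation, so every nonzero mode of $\mathcal C_\vartheta$ has an inverse-polynomial coefficient in $g$.

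### 5.2 Head recruitment at local equilibrium

Training decreases a free energy. Moving a head off the sink costs entropy, so every group keeps idle heads of every type. At most times the parameter law is also nearly stationary along each coordinate. Each group then computes nearly a single character, and no idle head offers an appreciable gain. Consequently, the residual $r=g-f_W$ is barely larger next to an occupied mode than at that mode.

If the residual is small at a mode where $\hat g$ is large, some group occupies the mode. The residual is then small at its neighbors. This induction starts at the origin and covers $\mathcal C_\vartheta$, with errors that add along paths (Lemma 6).

### 5.3 From fitted modes to prediction error

Noise could also place groups on many irrelevant modes. Near-stationarity of the readout shows that $\mathbb E\langle r,f_W\rangle$ is almost nonnegative (Lemma 5). Convexity of the squared loss in the predictor then gives the comparison with every function supported on $\mathcal C_\vartheta$.

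## 6 Conclusion

For read-once reasoning with polynomially many states, this model can efficiently internalize every answer that it can represent with polynomial readout norm. A second reading of the input can destroy that equivalence. The proof uses uniform inputs, fixed Fourier values, position-specific parameters, nearly hard attention, and injected noise. Its polynomial exponents are large, and we report no experiments. Extensions to learned values and to noiseless GD remain open.

## A Training parameters

All implicit constants are universal. Let $\Lambda\ge5qd$ be an integer larger than a sufficiently large universal constant, and set
$$\begin{gathered}M=\Lambda^{10},\quad\alpha=\Lambda^{-6},\quad\Theta=\Lambda^{-8},\quad\beta=\Lambda^{37},\\ \tau=7\sqrt{\log\Lambda},\quad n=\eta^{-1}=\Lambda^{550},\quad J=\Lambda^{670}.\end{gathered}\tag{3}$$
Then $N=M(1+4qMd)\le\Lambda^{21}$ and $|f_W|\le\alpha M=\Lambda^4$.

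The optimization argument is summarized by the following statement, in which the codes and truncation weights are fixed.

**Proposition 1 (Fitting a connected spectrum).** *There is a universal $C\ge6$ with the following property. Let $\theta\in(0,1]$, and let $\mathcal C\ni0$ be a connected set of modes with $|\hat g(S)|\ge\theta$ on $\mathcal C\setminus\{0\}$. Use (3) with $\Lambda\ge C\max\{qd,\theta^{-3}\}$. Then every real $f^*$ with spectrum in $\mathcal C$ and $\|f^*\|\le1$ satisfies*
$$\mathbb E\|f_{\rm out}-g\|^2\le\|f^*-g\|^2+C\theta^{-3}/\Lambda.$$

**Specification 1.** Given $\vartheta$ and $\varepsilon$, use (3) with
$$\delta=\frac{\varepsilon}{14},\qquad\nu=\frac{\delta\vartheta^2}{3T},\qquad\theta=\frac{\delta\nu^2\vartheta}{T},\qquad\Lambda=\left\lceil C\max\{qd,\ \theta^{-3}/\delta\}\right\rceil.$$

## B Local equilibrium analysis

### B.1 Free energy and idle heads

Let $\gamma=\mathcal N(0,I_N)$, $U=L/\Theta+|W|^2/2$, and $\pi\propto e^{-U}$. For a positive smooth probability density $\rho$, define
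$$F(\rho)=\mathbb E_\rho L/\Theta+\mathrm{KL}(\rho\|\gamma),\qquad I(\rho)=\mathbb E_\rho|\nabla\log(\rho/\pi)|^2.$$
Both terms of $F$ are nonnegative, and $F$ differs from $\mathrm{KL}(\rho\|\pi)$ by a constant.

Let $\rho_t$ be the law of the diffusion with drift $-\nabla U$, noise coefficient $\sqrt2$, and initial law $\gamma$. Since $L$ and each of its derivatives are bounded, $\rho_t$ is positive and smooth, and the entropy dissipation identity $\frac{d}{dt}F(\rho_t)=-I(\rho_t)$ holds (Bakry et al., 2014, Section 5.2).

Under $\gamma$, the readout coefficients are centered and independent of each other and of the heads. Thus $\mathbb E_\gamma L\le(1+\alpha^2M)/2\le1$, and
$$F(\rho_t)\le\Lambda^8,\qquad\int_0^\infty I(\rho_t)\,dt\le\Lambda^8.\tag{4}$$

Call $\rho$ *settled* if $F(\rho)\le\Lambda^8$ and $I(\rho)\le\Lambda^{-110}$. Call a head *idle* if all its trainable scores lie in $[-\tau,\tau]$. Let $N_\tau$ count the attention parameters outside this interval, and write $r=g-f_W$.

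**Lemma 1 (Entropy budget).** *If $F(\rho)\le\Lambda^8$, then $\mathbb E_\rho\|r\|^2\le2$, $\mathbb E_\rho|W|^2\le2\Lambda^{21}$, and $\mathbb E_\rho N_\tau\le2\Lambda^8$.*

*Proof.* The first bound follows from $\mathbb E_\rho L\le1$. For the others, use the entropy inequality
$$\mathbb E_\rho\Psi\le\mathrm{KL}(\rho\|\gamma)+\log\mathbb E_\gamma e^\Psi.$$
For $\Psi=|W|^2/4$, the last term is $(N/2)\log2$. For $\Psi=N_\tau$, it is at most $2(e-1)Ne^{-\tau^2/2}\le1$. □

### B.2 Comparison along one coordinate

Fix all parameters except one, whose value we call $w$. Along this line,
$$f_W=f^0+\alpha\,p(w)\,\psi,$$
where $f^0$ and $\psi$ do not depend on $w$, $|\psi|\le2$, and $p$ is increasing with $|p|\le1$. For a readout parameter, $p(w)=\tanh(\beta w)$ and $\psi=\phi_i$. For $w=w_{ihb}$, $p(w)$ is the attention weight on position $b$, and
$$\psi=\tanh(\beta w_{i0})\operatorname{Re}\Big[(\zeta\omega^{ax_b}-u^-)\prod_{h'\ne h}u_{ih'}\Big].\tag{5}$$
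Here $u^-$ is the output of head $h$ with position $b$ removed from its softmax.

Define the *advantage* of the coordinate by $A=\langle g-f^0,\psi\rangle$. It does not depend on $w$. Expanding the loss gives
$$\langle r,\psi\rangle=A-\alpha p\|\psi\|^2,\qquad\pi(w)\propto\exp\Big(-\frac{w^2}2+\Lambda^2Ap(w)-\frac{\|\psi\|^2p(w)^2}{2\Lambda^4}\Big).\tag{6}$$
We write $\rho(w)$ and $\pi(w)$ for the joint densities restricted to the line, and put
$$\bar\rho=\int\rho(w)\,dw,\qquad D=\int|\partial_w(\rho/\pi)|\,\pi(w)\,dw.$$
Over the remaining coordinates, $\bar\rho$ integrates to 1. By Cauchy–Schwarz, $D$ integrates to at most $\sqrt{I(\rho)}$, which is at most $\Lambda^{-55}$ when $\rho$ is settled.

**Lemma 2 (Comparison in the favorable direction).** *If $A(w'-w)\ge0$, then*
$$\rho(w)\le\frac{\pi(w)}{\pi(w')}\rho(w')+\kappa D,\qquad\frac{\pi(w)}{\pi(w')}\le\kappa\,e^{-\Lambda^2A(p(w')-p(w))},$$
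*where $\kappa=2\exp\big((w'^2-w^2)_+/2\big)$.*

*Proof.* The last term in the exponent of (6) has magnitude at most $2\Lambda^{-4}\le\log2$. This gives the second bound. For $w''$ between $w$ and $w'$, we have $w''^2\le\max\{w^2,w'^2\}$ and $A(p(w'')-p(w))\ge0$. Hence $\pi(w)\le\kappa\pi(w'')$. The first bound follows on multiplying
$$\frac\rho\pi(w)\le\frac\rho\pi(w')+\Big|\int_w^{w'}|\partial(\rho/\pi)|\Big|$$
by $\pi(w)$. □

Put $R=\Lambda^{12}$ and $\Delta=\Lambda^{-36}$.

**Lemma 3 (Sharp assignments).** *Under a settled law, with probability $1-O(\Lambda^{-3})$, every $|w_{i0}|$ exceeds $\Delta$, and the two largest scores in every head, including the sink score, differ by more than $\Delta$.*

*Proof.* Let $|w|\le R$. Average Lemma 2 over $w'$ in the interval of length $1/R$ adjoining $w$ on a side where $A(w'-w)\ge0$. There $\kappa\le2e^{3/2}<9$, so
$$\rho(w)\le9R\bar\rho+9D.$$
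For any function $w^*$ of the other coordinates, it follows that
$$\Pr(|w-w^*|\le\Delta,\ |w|\le R)\le36R\Delta.$$
Take $w^*=0$ for a readout parameter. For an attention parameter, take the largest other score in its head. If the conclusion fails, some coordinate has $|w-w^*|\le\Delta$, because at least one of the two largest scores in a head is trainable. By Lemma 1, the failure probability is at most $36NR\Delta+\Pr(|W|>R)\le38\Lambda^{-3}$. □

**Lemma 4 (No useful idle head).** *Under a settled law, with probability $1-O(\Lambda^{-3})$, every coordinate of every idle head has advantage $A<1/(2\Lambda)$.*

*Proof.* Consider a line on which the other trainable scores of the head lie in $[-\tau,\tau]$ and $A\ge1/(2\Lambda)$. For $|w|\le\tau$ and $w'\in[\tau+2,\tau+3]$,
$$p(w)\le e^{-\beta},\qquad p(w')\ge1-de^{-\beta},\qquad\kappa\le2e^{(\tau+3)^2/2}\le2\Lambda^{30}.$$
In particular, $p(w')-p(w)\ge1/2$. Averaging Lemma 2 over $w'$ gives
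$$\rho(w)\le2\Lambda^{30}(e^{-\Lambda/4}\bar\rho+D).$$
Integrate over $|w|\le\tau$ and over these lines, then sum over coordinates. The failure probability is at most $4\tau\Lambda^{51}(e^{-\Lambda/4}+\Lambda^{-55})=O(\Lambda^{-3})$. □

**Lemma 5 (Readout alignment).** *Under a settled law, $\mathbb E\langle r,f_W\rangle\ge-2\Lambda^{-2}$.*

*Proof.* Let $A_i$ be the advantage of $w_{i0}$, so $|A_i|\le2\Lambda^4$. By (6),
$$\langle r,f_W\rangle\ge\alpha\sum_iA_i\tanh(\beta w_{i0})-\alpha^2M.$$
On a readout line, let $w$ have the sign of $A_i$. Since $p$ is odd, (6) gives $\pi(-w)\le\pi(w)$. Lemma 2 then gives $\rho(-w)\le\rho(w)+2D$. Pairing $w$ with $-w$,
$$\int_{-R}^RA_i\,p(w)\rho(w)\,dw\ge-2R|A_i|D.$$
Integrate over the other coordinates, and bound the part with $|w_{i0}|>R$ by Markov's inequality. This yields
$$\mathbb E\langle r,f_W\rangle\ge-2\alpha\Lambda^4\Big(2MR\Lambda^{-55}+\frac{\mathbb E|W|^2}{R^2}\Big)-\Lambda^{-2}\ge-2\Lambda^{-2}.\qquad\square$$

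### B.3 Propagation along the spectrum

Let $\mathcal G$ be the event that $\|r\|\le\Lambda$, $N_\tau<M/4$, and the conclusions of Lemmas 3 and 4 hold. Under a settled law, Lemma 1 and Markov's inequality give $\Pr(\mathcal G^c)=O(\Lambda^{-2})$.

**Lemma 6 (Residual propagation).** *Under the hypotheses of Proposition 1, on $\mathcal G$ we have $|\hat r(S)|\le3\theta^{-2}/\Lambda$ for all $S\in\mathcal C$.*

*Proof.* **Groups are characters.** Since $\beta\Delta=\Lambda$, each head is uniformly within $2de^{-\Lambda}$ of the value of its top key. Each readout coefficient is within $2e^{-2\Lambda}$ of a sign. Telescoping the products gives $\zeta_i\in Z$ and modes $S_i$ with
$$\tanh(\beta w_{i0})\prod_hu_{ih}=\zeta_i\chi_{S_i}+O(e^{-\Lambda/2})\tag{7}$$
uniformly in $x$. Call $S$ *occupied* if some $S_i$ equals $S$ or $-S$. An unoccupied mode has $|\hat f_W(S)|=O(\Lambda^4e^{-\Lambda/2})$.

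**Neighbors of an occupied mode.** For $z\in\mathbb C$, put
$$|z|_\square=\max_{\zeta\in Z}\operatorname{Re}(\zeta z)=\max\{|\operatorname{Re}z|,|\operatorname{Im}z|\}.$$
Because $N_\tau<M$, each group has an idle head of every type $(\zeta,a)$. The top key of this head is the sink, and $|u^--1|\le2de^{-\beta}$. For its coordinate $b$, equation (5) becomes
$$\psi=\operatorname{Re}[\zeta_i\zeta\chi_{S'}-\zeta_i\chi_{S_i}]+O(e^{-\Lambda/2}),$$
where $S'$ is obtained by adding $a$ to coordinate $b$ of $S_i$. By (6) and Lemma 4, $\langle r,\psi\rangle\le A<1/(2\Lambda)$. Use $\|r\|\le\Lambda$ to absorb the error, and maximize over $\zeta$. For every $S'$ adjacent to $S_i$,
$$|\hat r(S')|_\square\le\operatorname{Re}\big(\zeta_i\overline{\hat r(S_i)}\big)+1/\Lambda.\tag{8}$$
Since $r$ is real, $|\hat r(-S)|_\square=|\hat r(S)|_\square$. Therefore
$$|\hat r(S')|_\square\le|\hat r(S)|_\square+1/\Lambda\quad\text{if $S$ is occupied and $S'$ is adjacent to $S$.}\tag{9}$$

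**The origin.** More than $3M/4$ groups have only idle heads. These have $S_i=0$ and $\zeta_i=\pm1$. If their signs all agreed, (7) would give $|f_W|\ge\Lambda^4/2-1$ everywhere, contradicting $\|r\|\le\Lambda$. So both signs occur. The left side of (8) is nonnegative and $\hat r(0)$ is real, so $|\hat r(0)|\le1/\Lambda$.

**Induction.** Parseval's identity gives $|\mathcal C|\le2\theta^{-2}$. We claim that a mode at distance $\ell$ from $0$ within $\mathcal C$ is occupied and has $|\hat r(S)|_\square\le(\ell+1)/\Lambda$. The case $\ell=0$ was just proved. For $\ell\ge1$, the residual bound follows from (9) at the preceding mode. Since $\ell+1\le|\mathcal C|$,
$$|\hat r(S)|\le\sqrt2\,|\mathcal C|/\Lambda\le3\theta^{-2}/\Lambda\le\theta/2.$$
Hence $|\hat f_W(S)|\ge\theta/2\ge\Lambda^{-1/3}/2$, and $S$ is occupied. □

### B.4 Proof of Proposition 1

**Continuous time.** On $\mathcal G$, Lemma 6 and Cauchy–Schwarz give $\langle r,f^*\rangle\le5\theta^{-3}/\Lambda$. Under a settled law, the complement contributes at most $(\Pr(\mathcal G^c)\,\mathbb E\|r\|^2)^{1/2}=O(1/\Lambda)$ to the expectation. Expanding a square shows that
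$$\|r\|^2\le\|f^*-g\|^2+2\langle r,f^*\rangle-2\langle r,f_W\rangle.$$
With Lemma 5, every settled law therefore satisfies
$$\mathbb E\|r\|^2\le\|f^*-g\|^2+O(\theta^{-3}/\Lambda).\tag{10}$$
Let $t_*=J\eta=\Lambda^{120}$. By (4), $\rho_t$ is settled for all but a fraction $\Lambda^{-2}$ of $t\in[0,t_*]$. At the remaining times, $\mathbb E\|r\|^2\le2$. Thus (10) also holds for the diffusion at a uniformly random time.

**Discretization.** Direct differentiation gives $|\partial_jf_W|\le2\alpha\beta$ and $|\partial_j\partial_{j'}f_W|\le4\alpha\beta^2$. Hence $G=\Lambda^{102}$ bounds both the Lipschitz constant of $\nabla U$ and the norm of each sample gradient divided by $\Theta$. Unrolling the update writes $W_k$ as a centered Gaussian with coordinate variance at most 2, plus a vector of norm at most $G$. So $\mathbb E|W_k|^2=O(G^2)$.

Interpolate the iterates by a process $\tilde W_t$ with noise coefficient $\sqrt2$ and drift $-W_k-\nabla\hat L_k(W_k)/\Theta$ on $[k\eta,(k+1)\eta)$. On that interval, $\mathbb E|\tilde W_t-W_k|^2=O(\eta G^2)$. The mean squared difference between this drift and $-\nabla U(\tilde W_t)$ is consequently $O(G^2/n+\eta G^4)$.

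Both drifts have at most linear growth. By Girsanov's theorem and data processing, the KL divergence of the path law of $\tilde W$ from that of the diffusion is at most one quarter of the time integral of this mean squared difference. It is therefore $O(t_*\eta G^4)=O(\Lambda^{-22})$.

Since $\|r\|^2\le4\Lambda^8$, Pinsker's inequality shows that the expected errors of the two processes differ by $O(\Lambda^{-3})$. Finally, $L$ is $G$-Lipschitz, so replacing $\tilde W_t$ by $W_{\lfloor t/\eta\rfloor}$ costs $O(G^2\sqrt\eta)$. Both costs are absorbed in (10). □

## C Proof of the guarantee for general traces

*Proof of Theorem 2.* Since $\sum_v\|P_{s,v}\|^2\le1$, there are at most $T/\vartheta^2$ nonzero visible modes. Fix one, say $S$, and choose $s,v$ with $|\hat P_{s,v}(S)|\ge\vartheta$.

For complex $a_0,a_1$ with $a_1\ne0$, the real numbers $t$ satisfying $|a_0+ta_1|<\ell$ lie in an interval of length $2\ell/|a_1|$. Applying this to $c(v)$ gives
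$$\Pr\big(|\hat g_s(S)-\hat y(S)|<\nu\vartheta\big)\le\nu.$$
Outside this event, apply it to $\lambda_s$ in (1). The conditional probability that $|\hat g(S)|<\theta$ is at most $2\theta T/(\nu\vartheta\delta)=2\nu$. By a union bound, with probability at least $1-\delta$, every nonzero visible mode has $|\hat g(S)|\ge\theta$.

Let $f^*$ be the projection of $y$ onto the modes in $\mathcal C_\vartheta$. This set is closed under negation, so $f^*$ is real. Also $\|f^*\|\le1$ and $\sigma:=\|y-f^*\|\le1$. On the event above, Proposition 1 bounds the expected error against $g$ by $(\sigma+2\delta)^2+\delta$. Otherwise, apply it with $\mathcal C=\{0\}$ and the zero function to get the bound $1+\delta$. Altogether,
$$\mathbb E\|f_{\rm out}-g\|^2\le(\sigma+2\delta)^2+2\delta\le\sigma^2+7\delta.$$
The triangle inequality now gives
$$\mathbb E\|f_{\rm out}-y\|^2\le\big(\sqrt{\sigma^2+7\delta}+2\delta\big)^2\le\sigma^2+\varepsilon.\qquad\square$$

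## D Spectra of branching programs

Every branching program satisfies
$$P_{s,v}(x)=\sum_uP_{s-1,u}(x)\,K_s(v\mid u,x_{b_s(u)}),\qquad y=\sum_vo_vP_{T,v},\tag{11}$$
with $|o_v|\le1$. The functions $P_{0,v}$ are constant.

### D.1 Read-once programs

**Lemma 7 (Large answer coefficients are connected).** *For a read-once program, $|\hat y(S)|\le TV\vartheta$ for every $S\notin\mathcal C_\vartheta$.*

*Proof.* Write $P_{s-1,u}$ as a sum, over state sequences ending at $u$, of products of transition probabilities. A term that is nonzero for some input describes the beginning of a run of positive probability. That run next reads $b_s(u)$, so it has not read this position before. Hence $P_{s-1,u}$ does not depend on $x_{b_s(u)}$.

Let $S^u$ be $S$ with coordinate $b_s(u)$ set to zero, and let $\bar K_s(v\mid u)=q^{-1}\sum_aK_s(v\mid u,a)$. The two factors of each term in the recursion (11) depend on disjoint coordinates. The second factor is nonnegative, so its Fourier coefficients are bounded in modulus by its mean. Thus
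$$|\hat P_{s,v}(S)|\le\sum_u|\hat P_{s-1,u}(S^u)|\,\bar K_s(v\mid u).$$

Put $e_s(v)=\max_{S\notin\mathcal C_\vartheta}|\hat P_{s,v}(S)|$, so that $e_0(v)=0$. Let $S\notin\mathcal C_\vartheta$. If $S$ is not visible, then $|\hat P_{s,v}(S)|<\vartheta$. If it is visible, none of its neighbors lies in $\mathcal C_\vartheta$, so no $S^u$ does. The two cases give
$$e_s(v)\le\vartheta+\sum_ue_{s-1}(u)\,\bar K_s(v\mid u).$$
Since $\sum_v\bar K_s(v\mid u)=1$, summing over $v$ and iterating gives $\sum_ve_T(v)\le TV\vartheta$. The formula for $y$ in (11) completes the proof. □

*Proof of Theorem 1.* For $f\in\mathcal F_B$, we have $|\hat y|^2\le|\hat y-\hat f|^2+2|\hat y||\hat f|$ at every mode. Lemma 7 yields
$$\sum_{S\notin\mathcal C_\vartheta}|\hat y(S)|^2\le\|y-f\|^2+2TVB\vartheta.$$
Apply Theorem 2 with accuracy $\varepsilon/2$ and $\vartheta=\varepsilon/(4TVB)$, and recall that $T\le d$. □

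### D.2 Programs that reread their input

*Proof of Theorem 3.* Let $\mathbf P_s=(P_{s,v})_v$, with norm $(\sum_v\|P_{s,v}\|^2)^{1/2}$. Equation (11) reads $\mathbf P_s=K_s\mathbf P_{s-1}$, where $K_s$ is a column-stochastic matrix depending only on $x_{b_s}$. Any product of these matrices is column-stochastic at every input, so it has operator norm at most $\sqrt V$.

Let $\Pi$ project onto the modes in $\mathcal C_\vartheta$. Let $\Pi_s$ project onto the modes that agree with some member of $\mathcal C_\vartheta$ outside coordinate $b_s$. Then $\Pi_s$ commutes with $K_s$. Each mode selected by $\Pi_s-\Pi$ is adjacent to $\mathcal C_\vartheta$ but lies outside it, so it is not visible. For every $j$, the assumption on the states gives
$$\|(\Pi_s-\Pi)\mathbf P_j\|^2\le VB\vartheta.$$

Put $\mathbf E_s=\mathbf P_s-\Pi\mathbf P_s$, so that $\mathbf E_0=0$. From $\Pi_s\mathbf P_s=K_s\Pi_s\mathbf P_{s-1}$ we obtain
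$$\mathbf E_s=K_s\mathbf E_{s-1}+(\Pi_s-\Pi)\mathbf P_s-K_s(\Pi_s-\Pi)\mathbf P_{s-1}.$$
The last two terms have total norm at most $2V\sqrt{B\vartheta}$. Unroll the recursion and bound each complete matrix product by $\sqrt V$. This gives $\|\mathbf E_T\|\le2TV^{3/2}\sqrt{B\vartheta}$, and therefore
$$\|y-\Pi y\|^2\le V\|\mathbf E_T\|^2\le4T^2V^4B\vartheta.$$
Apply Theorem 2 with accuracy $\varepsilon/2$ and $\vartheta=\varepsilon/(8T^2V^4B)$. □

## E Proof of the obstructions

*Proof of Theorem 4.* **The middle of the trace has small coefficients.** Let $g$ be the target at any training step. We first show that
$$|\hat g(S)|\le2^{-m}\qquad\text{whenever }S\setminus X\notin\{\varnothing,Q\}.\tag{12}$$
Only tokens produced after reading a nonempty proper subset $Q'\subset Q$ can contribute to these modes. In the masked program, such a token has code
$$c_0+c_1(-1)^{\sum_jx_{2j-1}x_{2j}}\chi_{Q'},\qquad|c_1|\le1.$$
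All nonzero Fourier coefficients of the quadratic sign have modulus $2^{-m}$. In the shuffled program, the conditional mean of the code is
$$2^{-m}\sum_{X'}\big(c_{X',0}+c_{X',1}\chi_{X'\cup Q'}\big),\qquad|c_{X',1}|\le1.$$
Since $g$ is a convex combination of conditional means, (12) follows.

Let permutations of $[d]\setminus X$ act on modes, and put $g^0=\mathbb E[g\mid x_X]$. An orbit contains at most one mode with $S\setminus X=Q$. If it contains one, its size is $\binom{4m}{2m}\ge4^m$. Hence the average of $|\hat g(S)-\hat g^0(S)|^2$ over any orbit is at most $2\cdot4^{-m}$.

**A symmetric reference run.** Replace $g$ by $g^0$ at every step, and write $\mathbb E_0$ for expectations in this run. The initialization, noise, and losses are invariant when the positions outside $X$ are permuted in all heads. So is the law of every iterate.

At any step, $\mu(S)=\mathbb E_0\sum_j|\widehat{\partial_jf_W}(S)|$ is therefore constant on orbits. An attention derivative replaces one head output $u$ by $\beta p\,(\zeta\omega^{ax_b}-u)$, where $p\le1$ is an attention weight. A readout derivative is $\phi_i$ times a scalar of size at most $\alpha\beta$. Thus $\|\widehat{\partial_jf_W}\|_1\le2\alpha\beta$ and $\sum_S\mu(S)\le2\alpha\beta N$. By Cauchy–Schwarz,
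$$\mathbb E_0\sum_j\langle g-g^0,\partial_jf_W\rangle^2\le2\alpha\beta\sum_S|\hat g(S)-\hat g^0(S)|^2\mu(S)\le8\alpha^2\beta^2N4^{-m}.$$

The transitions of the two runs are Gaussian with covariance $2\eta I_N$, and their means differ by $(\eta/\Theta)\langle g-g^0,\nabla f_W\rangle$. By the chain rule, the KL divergence of the reference run from the true run is at most
$$\frac{J\eta}{4\Theta^2}\cdot8\alpha^2\beta^2N4^{-m}\le2\Gamma^94^{-m}.$$
Their total variation distance is at most $\Gamma^{9/2}2^{-m}$.

**Prediction error.** Write $y=\chi_{S^*}$. The orbit of $S^*$ has size at least $4^m$, and $\|\hat f_W\|_1\le\alpha M\le\Gamma^2$. Symmetry gives $\mathbb E_0|\hat f_{\rm out}(S^*)|\le\Gamma^24^{-m}$. In the true run, therefore, $\mathbb E|\hat f_{\rm out}(S^*)|\le2\Gamma^72^{-m}$. The first claim follows from $\|f-y\|^2\ge1-2|\hat f(S^*)|$.

Under (3), the minibatch gradient divided by $\Theta$ has variance at most $G^2/n$, with $G$ as in Section B.4. By the chain rule and convexity, the KL divergence of the minibatch run from the population run is at most $J\eta G^2/(4n)\le\Lambda^{-226}$. Since $\|f_W-y\|^2\le4\Lambda^8$, Pinsker's inequality shows that their expected errors differ by $O(1/\Lambda)=O(1/d)$. □
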